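# The Rare Eclipse Problem on Arbitrary Tiles: The Bit Cost of Keeping Convex Sets Disjoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantised embedding permits exact classification of two disjoint convex sets when no signature is shared between them. Earlier analyses fix the embedding and bound its dimension. We determine instead the shortest signature that *any* non-adaptive embedding can use when the sets lie in unknown position in a space of arbitrary dimension. For every pair of compact convex sets, this length is, up to universal constants, a sum over dyadic scales of squared local Gaussian mean widths of their difference set. It is attained by a quantised Gaussian embedding whose high-order bits are discarded. The matching lower bound holds for all measurable maps, including those designed with full knowledge of both shapes. For two $d$-dimensional $\ell_2$-balls with radii summing to $r$ and separation $\sigma$, the optimal length is of order $1+d\log(1+r^2/\sigma^2)$.

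## I. Introduction

Quantised embeddings replace high-dimensional data by short digital signatures, on which learning tasks are then run. The standard example maps $x\in\mathbb R^n$ to

$$\mathsf A(x):=\delta\lfloor(\Phi x+\xi)/\delta\rfloor, \tag{1}$$

where $\Phi\sim\mathcal N^{m\times n}(0,1)$, $\delta>0$ is the resolution and $\xi$ is a dither, uniform in $[0,\delta]^m$. This map is *non-adaptive*: it is drawn without looking at the data. Building on the rare eclipse problem of Bandeira, Mixon and Recht [2], Cambareri, Xu and Jacques [1] gave a condition on $m$ under which two disjoint convex classes have disjoint images under (1).

The purpose of quantising is to save bits, and (1) is only one way of tiling space. This raises a more basic question: *how many bits does exact classification require, if the tiles and their labels may be chosen freely?*

We answer it for every pair of compact convex classes. Let $\mathcal C^-$ be their difference set, $\sigma$ their separation, and $J$ the number of dyadic scales spanned by the distances between them. The optimal signature length $b^*$ satisfies

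$$b^*\ \simeq\ \sum_{j=1}^{J}\Big(1+\frac{w^2(\mathcal C^-\cap 2^j\sigma\mathbb B)}{(2^j\sigma)^2}\Big),$$

where $w$ is the Gaussian mean width. It is attained by keeping suitably many low-order bits of each entry of (1). Thus no other tessellation, hash function or random network improves on quantised Gaussian projections by more than a constant factor, for any pair of classes.

Sec. II-A recalls the known eclipse problems. Sec. II-B defines $b^*$, states our main result and proves the upper bound. The lower bound, which is the substantial part, is proved in Sec. II-C. Sec. II-D evaluates the formula for two $\ell_2$-balls.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $g$ for a standard Gaussian vector. We set $w(K):=\mathbb E\sup_{t\in K}\langle g,t\rangle$. The letters $C,c$ denote positive universal constants that may vary, and $\lesssim,\gtrsim,\simeq$ hide such constants. The standard Gaussian measure is $\gamma$, and $T_\alpha u(x):=\mathbb E\,u(\alpha x+\sqrt{1-\alpha^2}\,g)$. The *noise stability* of $u$ is
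$$\mathrm{St}_u(s):=\int u\,T_{1-s}u\,d\gamma,$$
which is non-increasing in $s\in(0,1]$. Events that quantify over the points of a class are analytic or co-analytic, hence measurable for the completed measures used throughout.

*Relation to Prior Work:* For linear Gaussian maps, the eclipse threshold is known sharply [2]–[4]. For quantised maps, most results concern distance preservation by random hyperplanes [5]–[7], while [1] and [8] give sufficient conditions for class separation by a prescribed architecture. Lower bounds against arbitrary encodings are known for distances in worst-case finite sets [7], [9], [10]. Closest to our question are similarity queries without false negatives, for Euclidean sources [11] and in Hamming space [12]. There the set to be avoided is a ball, so isoperimetry applies. This does not cover a general convex class, which may contain no useful ball.

The idea of discarding the high-order bits of (1) is due to Boufounos [13]. Our converse requires a randomly placed convex set to meet an arbitrary target. Klartag and Regev [14] showed that random subspaces sample large subs of the sphere accurately, and Neeman's inequality [15] bounds the probability that correlated Gaussian vectors all miss a set. Both depend only on the measure of the target. Our targets can have measure $2^{-b^*}$, far too small for these results, so Lemma 3 uses their structure at all scales. It combines reverse hypercontractivity [16] with the principle that spread-out measures have smooth projections, familiar from [17]. We also borrow the multiscale use of entropy from [18], transport along the heat flow from [19], and a width-decrement argument in the style of [20].

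## II. Non-Adaptive Embeddings and the Rare Eclipse Problem

### A. The Linear and Quantised Eclipse Problems

Let $\mathcal C_1,\mathcal C_2\subset\mathbb R^d$ be non-empty, disjoint, compact and convex. Put $\mathcal C^-:=\mathcal C_1-\mathcal C_2$, let $z_0$ be its point of least norm, and define
$$\sigma:=|z_0|,\qquad R:=\max_{z\in\mathcal C^-}|z|,\qquad w_\cap:=w(\{z/|z|:z\in\mathcal C^-\}).$$

**Problem 1** (from [1], [2]). *Given $\eta\in(0,1)$, how large must $m$ be for the images of the classes under $\Phi$, or under $\mathsf A$, to be disjoint with probability at least $1-\eta$?*

For $\Phi$, the transition occurs near $m=w_\cap^2$ [2], [4]. For $\mathsf A$, it suffices that $m\gtrsim w_\cap^2+d\delta^2/\sigma^2$, up to logarithmic factors [1]. Neither statement restricts other embeddings.

We use three standard facts.

**(F1)** *Gaussian concentration.* If $\psi$ is $L$-Lipschitz, then $\mathbb E e^{\lambda(\psi(g)-\mathbb E\psi(g))}\le e^{\lambda^2L^2/2}$ for all $\lambda$.

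**(F2)** *Restricted isometries* ([3], [5], [1, Lemma 1]). If $\mathcal S\subset\mathbb S^{d-1}$ and $m\ge C(1+w(\mathcal S))^2$, then with probability at least $1-Ce^{-cm}$,
$$\|\Phi u\|_1\ge m/2\quad\text{and}\quad|\Phi u|^2\le4m\qquad\text{for all }u\in\mathcal S.$$

**(F3)** *Reverse hypercontractivity* [16]. If $\psi\ge0$, $q\le p<1$ and $\alpha^2\le(1-p)/(1-q)$, then $\|T_\alpha\psi\|_q\ge\|\psi\|_p$. Norms are taken under $\gamma$, with $\|\psi\|_0:=\exp\int\log\psi\,d\gamma$.

### B. The Eclipse Problem on Arbitrary Tiles

A *copy* of the classes in $\mathbb R^n$ is a pair $(y+U\mathcal C_1,\,y+U\mathcal C_2)$ with $y\in\mathbb R^n$ and $U^\top U=I_d$. A *$b$-bit embedding* is a random map $\mathsf F:\mathbb R^n\to\{0,1\}^b$, jointly Borel in its input and its random seed. It *separates* a copy if the two images are disjoint.

**Problem 2** (Eclipse Problem on Arbitrary Tiles). *Find the least integer $b^*$ such that, for every $n\ge d$, some $b^*$-bit embedding of $\mathbb R^n$ separates each fixed copy with probability at least $1/2$.*

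The law of $\mathsf F$ may depend on $n$ and on both classes. Only their position is hidden, and some such restriction is needed, since otherwise one hyperplane suffices. Define

$$J:=1+\Big\lceil\log_2\frac R\sigma\Big\rceil,\qquad w_j:=\frac{w(\mathcal C^-\cap2^j\sigma\mathbb B)}{2^j\sigma},\qquad \mathcal B:=\sum_{j=1}^J(1+w_j^2).$$

Contracting $\mathcal C^-\cap2^{j'}\sigma\mathbb B$ towards $z_0$ by the factor $2^{j-j'-1}$ shows that

$$w_{j'}\le2w_j\qquad(1\le j\le j'). \tag{2}$$

We need four lemmata, proved in the Appendix. The first replaces isometric copies by Gaussian ones. Call a compact set *admissible* if it lies in the relative interior of a compact convex subset of $\mathcal C_i-x$, for some $i\in\{1,2\}$ and $x\in\mathcal C_{3-i}$.

**Lemma 1.** *Given finitely many admissible sets, there exist $n$ and a Borel map $f:\mathbb R^n\to\{0,1\}^{b^*}$, periodic under a cubic lattice, such that each of these sets $\mathcal T$ satisfies*
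$$\mathbb P[f(X)\notin f(X+G\mathcal T)]\ge1/3. \tag{3}$$
*Here $X$ is uniform on the period torus, and $G\sim\mathcal N^{n\times d}(0,1)$ is independent of $X$.*

The second lemma locates the local width of the difference set inside a single class.

**Lemma 2.** *For each $t\ge\sigma$ there exist $i\in\{1,2\}$ and $x\in\mathcal C_{3-i}$ with*
$$w(\mathcal C^-\cap t\mathbb B)\lesssim t+w\big((\mathcal C_i-x)\cap3t\mathbb B\big).$$

The third is our main tool. It gives exact intersection with a target whose measure may be arbitrarily small.

**Lemma 3.** *Let $\mu$ be a probability measure on $\mathbb S^{d-1}$, and let $\mathcal Z\subset\operatorname{supp}\mu\times\mathbb R^n$ be closed. Let $(u_\theta)$ be a measurable, uniformly bounded family of probability densities with respect to $\gamma$, with $u_\theta(\xi)=0$ whenever $(\theta,\xi)\notin\mathcal Z$. Put $M(s):=\sup_\theta\mathrm{St}_{u_\theta}(s)$. For $G\sim\mathcal N^{n\times d}(0,1)$, every integer $D\ge1$ and every $\tau\in(0,1)$,*

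$$\mathbb P[\forall\theta:(\theta,G\theta)\notin\mathcal Z]\le\frac{1+\tau^{-1}\log M(\tau)}{D}+\iint\Big(\frac{4e\tau}{s}\Big)^{2D}M(s/2)\,d\mu(\theta)\,d\mu(\theta'), \tag{4}$$

*where $s:=1-|\langle\theta,\theta'\rangle|$.*

The last lemma supplies the stability bounds that Lemma 3 requires.

**Lemma 4.** *Let $h$ be a bounded probability density with respect to $\gamma$. For $l\ge0$, let $\alpha_l\in(0,1)$, $M_l\ge1$ and $A_l:=\{T_{\alpha_l}h\le M_l\}$. Suppose that the set $\{\xi:T_{\alpha_l}1_{A_l}(\xi)\ge1/2\text{ for all }l\}$ has $h\gamma$-measure at least $1/2$. Then there is a probability density $u\le3h$, vanishing outside a compact subset of $\{h>0\}$, such that $\mathrm{St}_u(1-\alpha_l^8)\le12M_l$ for all $l$.*

Our main result solves Problem 2.

**Proposition 1.** *For every pair of non-empty disjoint compact convex sets, $b^*\simeq\mathcal B$. More precisely:*

*(i) Given $\eta\in(0,1/2]$, take $\delta:=\sigma/8$ and*
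$$m_j:=\Big\lceil C\Big(\max_{j\le j'\le J}w_{j'}^2+\log\frac2\eta\Big)\Big\rceil,\qquad B_i:=8+\max\{j\le J:m_j\ge i\}.$$
*In every ambient dimension, the embedding*
$$\mathsf W(x):=\big(\delta^{-1}\mathsf A(x)_i\bmod2^{B_i}\big)_{i\le m_1} \tag{5}$$
*uses at most $C(\mathcal B+J\log(1/\eta))$ bits and separates each fixed copy with probability at least $1-\eta$.*

*(ii) Conversely, $b^*\ge c\,\mathcal B$.*

*Proof of Prop. 1(i).* The signature has $8m_1+\sum_jm_j$ bits, which obeys the stated bound by (2). Since $\Phi U$ is Gaussian and only differences will be used, we may work in $\mathbb R^d$.

Let $\mathcal S_j:=\{z/|z|:z\in\mathcal C^-,\ |z|\ge2^{j-1}\sigma\}$. For such a $z$ and $\lambda:=2^{j-1}\sigma/|z|$, the point $(1-\lambda)z_0+\lambda z$ belongs to $\mathcal C^-\cap2^j\sigma\mathbb B$. Hence $w(\mathcal S_j)\le2w_j+1$.

For each distinct value $m$ among the $m_j$, apply (F2) to the first $m$ rows and to the largest $\mathcal S_j$ with $m_j=m$. The total failure probability is at most $\sum_{m\ge m_J}Ce^{-cm}\le\eta$.

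Suppose these events hold. Let $z=x_1-x_2\in\mathcal C^-$, with $2^{j-1}\sigma\le|z|\le2^j\sigma$. Among the first $m_j$ entries of $\Phi z/|z|$, those of modulus below $1/8$ contribute at most $m_j/8$ to the $\ell_1$-norm. Those of modulus above $16$ contribute at most $m_j/4$. Therefore some $i\le m_j$ satisfies $1\le|(\Phi z)_i|/\delta\le2^{j+7}$.

The integers $\delta^{-1}\mathsf A(x_1)_i$ and $\delta^{-1}\mathsf A(x_2)_i$ thus differ by at least $1$ and at most $2^{j+7}<2^{B_i}$. Their residues differ. ∎

### C. A Converse for All Embeddings

A $b$-bit map has at most $b$ bits of entropy to distribute among the scales. If $b\ll\mathcal B$, some scale receives much less than its squared width. At that scale, one class passes close to the set of points that share the signature of a fixed point of the other class. We use the width of the class to close this gap, and then Lemma 3 to obtain an exact collision.

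*Proof of Prop. 1(ii).* Normalise $\sigma=1$ and write $b:=b^*\ge1$. Three universal constants are fixed in the following order: a small $\epsilon$, a large $k_*$ and a large $C_*$. The constants $C,c$ do not depend on them.

Steps 1 and 2 construct finitely many admissible sets from the classes alone. Let $f,X,G$ be given by Lemma 1 for these sets, and put $E_a:=f^{-1}(a)$. Signatures $a$ for which $E_a$ is null are ignored.

**Step 1: $J\lesssim b$.** We may assume $R\ge10$. One of the classes has a point at distance at least $(R-1)/2$ from its member of a closest pair. So there is an admissible segment $[z,z+t]$ with $|z|\le2$ and $|t|\ge R/4$. Define
$$F_a(y):=\int_0^11_{E_a}(y+\lambda Gt)\,d\lambda .$$

For $\kappa>0$ we have $\mathbb P[X\in E_a,\ F_a(X)\le\kappa]\le\kappa$. Indeed, by translation invariance this probability is the mean length of the set
$$\{\lambda\in[0,1]:X+\lambda Gt\in E_a,\ F_a(X+\lambda Gt)\le\kappa\}.$$
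To the right of any of its points this set has length at most $\kappa$, so its total length is at most $\kappa$.

By Parseval's identity on the torus,
$$\mathbb E|F_a(X+Gz)-F_a(X)|^2\le4\sup_{\omega\ne0}\mathbb E\min\Big(1,\frac{\langle\omega,Gz\rangle^2}{\langle\omega,Gt\rangle^2}\Big)\lesssim R^{-1/3}.$$
The last bound uses $\min(1,x^2)\le|x|^{1/3}$ and the Cauchy–Schwarz inequality.

The event in (3) forces $F_{f(X)}(X+Gz)=0$. Hence $1/3\le2^b(\kappa+C\kappa^{-2}R^{-1/3})$. Taking $\kappa=R^{-1/9}$ gives $J\lesssim b$.

**Step 2: one convex piece per scale.** For $j\ge1$ with $2j-1\le J$, apply Lemma 2 with $t=2^{2j-1}$. Let $Q_j\subset2\cdot4^j\mathbb B$ be the set it provides, and put
$$K_j:=2^{-j-1}Q_j\subset2^j\mathbb B,\qquad k_j:=4^{-j}w^2(K_j).$$
Then $w_{2j-1}^2\lesssim1+k_j$, so (2) gives $\mathcal B\lesssim J+\sum_jk_j$.

We thin out the indices three times.

1. Keep those whose $Q_j$ comes from the class carrying at least half of $\sum_jk_j$. Call this class $\mathcal C_1$.
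2. Among these, keep those with $k_j\ge k_*$.
3. Among these, keep those at which $2^jk_j$ is at least its value at every earlier one.

An index $j$ dropped in the third pass has $k_j\le2^{i-j}k_i$, where $i$ is the preceding kept index. That pass therefore loses at most half of the sum. Call the remaining indices *levels*; from now on $i$ and $j$ range over levels. We have

$$\mathcal B\lesssim k_*J+\sum_jk_j,\qquad 2^ik_i\le2^jk_j\quad(i\le j). \tag{6}$$

By Step 1, it suffices to derive a contradiction from the assumption $\sum_jk_j>C_*b$.

By convexity, the set $(1-\sum_{i\le j}2^{-i})z_0+\sum_{i\le j}2^{-i}Q_i$ lies in $\mathcal C_1-x$ for some $x\in\mathcal C_2$. Contracting it by $1/2$ about a relative interior point gives an admissible set

$$\mathcal T_j=z_j+\sum_{i\le j}K_i\subset2^{j+2}\mathbb B. \tag{7}$$

We claim that $K_j$ contains a compact convex set $K_j'$ of diameter $16^{r_j}\le2^{j+1}$, with $r_j\in\mathbb Z$, which in turn contains a $16^{r_j}/4$-separated set $\mathcal X_j$, such that

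$$w(K_j')\gtrsim2^j\sqrt{k_j},\qquad N_j:=\log\#\mathcal X_j\gtrsim k_j\,2^j16^{-r_j}. \tag{8}$$

To see this, let $K$ maximise
$$w(K)-\tfrac12w(K_j)\big(2^{-j-1}\operatorname{diam}K\big)^{1/2}$$
over the non-empty compact convex subsets of $K_j$. A maximiser exists by Hausdorff compactness. Comparison with $K_j$ gives $w(K)\ge w(K_j)/2$, so $\rho:=\operatorname{diam}K>0$.

Take a maximal $\rho/4$-separated subset of $K$, of cardinality $e^N$. It yields a cover of $K$ by $e^N$ convex subsets of diameter at most $\rho/2$. By maximality of $K$, each has width at most $w(K)-c\,w(K_j)(2^{-j}\rho)^{1/2}$. By (F1), the width of their union exceeds the largest of their widths by at most $\rho\sqrt{2N}$. Thus $N\gtrsim k_j2^j/\rho$. Shrinking $K$ about one of its points, by a factor of at most $16$, proves the claim. In particular, $N_j\gtrsim k_*$.

For a level $j$ and an integer $l\ge0$, let $i(l)$ maximise $N_i$ among the levels $i\le j$ with $r_i\ge r_j-l$. Define
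$$\Lambda_{j,l}:=\sum_{0\le l'<l}N_{i(l')}\ \ge\ lN_j .$$
This is the entropy that the class offers in the first $l$ scales of level $j$. We shall use

$$\sum_{i\le j:\ r_i>r_j-\max(l,1)}k_i\ \lesssim\ N_j+\Lambda_{j,l}. \tag{9}$$

Indeed, the terms with $r_i\ge r_j$ have $2^{i+1}\ge16^{r_j}$. By (6) and (8), they sum to at most $Ck_j2^j16^{-r_j}\lesssim N_j$. The terms with $r_i=r_j-l'$ satisfy $k_i\lesssim N_{i(l')}16^{r_i}2^{-i}$ and $2^{i+1}\ge16^{r_i}$, so they sum to at most $CN_{i(l')}$.

**Step 3: a level with little entropy.** Let $p_s^a(y):=\mathbb P[y+\sqrt s\,g\in E_a]$. With integrals taken under the uniform law on the torus, set
$$H(s):=-\sum_a\int p_s^a\log p_s^a\ \in[0,b].$$
The heat equation gives $H'(s)=\frac12\sum_a\int|\nabla p_s^a|^2/p_s^a\ge0$.

Put $W_j:=\int_0^{4^{j+2}}\sqrt{H'(s)}\,ds$. By Cauchy–Schwarz, $W_j^2\le2^{j+3}\int_0^{4^{j+2}}\sqrt s\,H'(s)\,ds$. Summing over $j$ gives

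$$\sum_j4^{-j}W_j^2\lesssim b. \tag{10}$$

Let $Y(s)$ be a standard Brownian motion started at $X$. For $r\in\mathbb Z$, define
$$I_r:=-\log p^{f(X)}_{16^{2r}}\big(Y(16^{2r})\big),\qquad\beta_r:=(I_{r+1}-I_r-1)_+ .$$
The pair $(f(X),Y(s))$ has density $p_s^a(y)$. It follows that $\mathbb EI_r=H(16^{2r})$ and that
$$\mathbb E e^{I_r-I_{r+1}}=\sum_a\int p^a_{16^{2r+2}}=1 .$$
Since $(x-1)_+\le x-1+e^{-x}$, we obtain $\mathbb E\sum_r\beta_r\le b$.

Call a level $j$ *bad* for the path $Y$ if, for some $l\ge0$,

$$\sum_{r_j-9-l\le r<r_j}\beta_r>\epsilon(N_j+\Lambda_{j,l}). \tag{11}$$

For a fixed path, select the largest bad level $j$ and a witness $l$. Remove all levels counted in (9), and repeat until no bad level remains. Every level $i$ selected later has $r_i\le r_j-\max(l,1)$, so the selected exponents strictly decrease.

Suppose $r$ lies in the interval in (11) for $j$, and also in that of a later selection $i$. Then $r<r_i\le r_j-l\le r+9$. Hence each $r$ lies in at most ten selected intervals. By (9) and (11),
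$$\sum_{j\text{ bad}}k_j\lesssim\epsilon^{-1}\sum_r\beta_r .$$

Taking expectations and adding (10) gives
$$\sum_jk_j\Big(\mathbb P[j\text{ bad}]+\frac{W_j^2}{4^jk_j}\Big)\lesssim\frac b\epsilon .$$
As $\sum_jk_j>C_*b$, some level satisfies

$$\mathbb P[j\text{ bad}]+\frac{W_j^2}{4^jk_j}\le\frac{C}{\epsilon C_*}\le0.01. \tag{12}$$

Fix this level, and write
$$N:=N_j,\quad\Lambda_l:=\Lambda_{j,l},\quad\rho:=16^{r_j},\quad\rho_0:=16^{-4}\rho,\quad\tau:=10^{-10}.$$

**Step 4: points near which $E_a$ is spread out.** Call $(a,z)$ *rich* if there is a bounded probability density $u$ with respect to $\gamma$, vanishing outside a compact set $\Xi\subset(E_a-z)/\rho_0$, such that

$$\mathrm{St}_u(\tau16^{-2l})\le12\,e^{2\epsilon(N+\Lambda_l)}\qquad\text{for all }l\ge0. \tag{13}$$

We claim that $(f(X),Y(\rho_0^2))$ is rich with probability at least $0.96$. By (12) and Markov's inequality, it suffices to treat a value $(a,z)$ of this pair given which $j$ is bad with probability at most $1/4$.

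Under this conditioning, $\xi:=(X-Y(\rho_0^2))/\rho_0$ has $\gamma$-density
$$h(\xi)=\frac{1_{E_a}(z+\rho_0\xi)}{p^a_{\rho_0^2}(z)} .$$
Define $\alpha_l\in(0,1)$ by $1-\alpha_l^2=16^{-2(l+5)}$, and write $Y(\rho_0^2(1-\alpha_l^2))=z+\rho_0\alpha_l\xi_l$. By the Brownian bridge formula, $\xi_l$ given $\xi$ has the law of $\alpha_l\xi+\sqrt{1-\alpha_l^2}\,g$. Moreover,
$$T_{\alpha_l}h(\xi_l)=\exp(I_{r_j-4}-I_{r_j-9-l}).$$

If $j$ is not bad, this is at most $\exp(l+5+\epsilon(N+\Lambda_l))$ for every $l$. That is at most $M_l:=e^{2\epsilon(N+\Lambda_l)}$, provided $k_*$ is so large that $\epsilon N\ge5$. By Markov's inequality again, the values $\xi$ given which $j$ is bad with probability at most $1/2$ have $h\gamma$-measure at least $1/2$. Lemma 4 therefore applies. It gives (13), because $1-\alpha_l^8\le\tau16^{-2l}$.

**Step 5: steering the class to a rich point.** Let $g'$ be a standard Gaussian vector in $\mathbb R^d$. Let $S$ maximise $\langle g',\cdot\rangle$ over $K_j'$, and let $\bar x_i$ be the mean of $\mathcal X_i$. Put
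$$t_0:=z_j+\sum_{i<j}\bar x_i+\tfrac12(\bar x_j+\mathbb ES),\qquad \mathcal P:=\tfrac12(K_j'-\mathbb ES)+\tfrac12\sum_{i\le j}(K_i'-\bar x_i).$$
Then $\mathcal P$ is compact and convex, $0\in\mathcal P$, and $t_0+\mathcal P\subset\mathcal T_j$. In particular $0<|t_0|\le2^{j+2}$.

We will condition on $Gt_0$, so we need vectors of $\mathcal P$ orthogonal to $t_0$. For a centred random vector $Z$ with values in $\mathcal P$, define
$$e_Z:=\tfrac12\mathbb E[Z\operatorname{sign}\langle Z,t_0\rangle],\qquad\zeta_Z:=\frac{\langle Z,t_0\rangle}{\langle e_Z,t_0\rangle},$$
with $0/0:=0$. Both vectors $\pm e_Z=\mathbb E[Z(1\pm\operatorname{sign}\langle Z,t_0\rangle)/2]$ lie in $\mathcal P$. Consequently,

$$\mathbb E|\zeta_Z|\le2,\qquad Z^\perp:=Z-\zeta_Ze_Z\in(1+|\zeta_Z|)\mathcal P\cap t_0^\perp. \tag{14}$$

Let $a:=f(X)$ and $y:=X+Gt_0$. The pair $(a,y)$ has density $p^a_{|t_0|^2}(y)$. By the heat equation, the smooth flow $\dot y=-\frac12\nabla\log p_s^a(y)$ transports the densities $p^a_s$ onto one another. Run it from $s=|t_0|^2$ to $s=\rho_0^2$, and call the endpoint $z=y+\Delta$.

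Then $(a,z)$ has the law considered in Step 4, so it is rich with probability at least $0.96$. The mean squared speed of the flow is $H'(s)/2$, whence $\mathbb E|\Delta|\le W_j$. By (12), for any prescribed universal $c_0>0$ and for $C_*$ large enough,

$$\mathbb P\big[\,|\Delta|\le c_02^j\sqrt{k_j}\,\big]\ge0.99. \tag{15}$$

Condition on $(X,Gt_0)$, assuming that $(a,z)$ is rich and that the event in (15) holds. Write $\Delta=|\Delta|v$ with $|v|=1$. The restriction of $G$ to $t_0^\perp$ is still standard Gaussian. We may therefore realise it as

$$Gt=\Sigma G't+2^{-1/2}\langle g',t\rangle v\quad(t\perp t_0),\qquad\Sigma:=I-(1-2^{-1/2})vv^\top, \tag{16}$$

where $G'$ is a standard Gaussian matrix independent of $g'$. We use $g'$ for steering and reserve $G'$ for Lemma 3.

Apply (14) to $Z:=(S-\mathbb ES)/2$, for which $|Z|\le\rho$. By Markov's inequality and (F1), with probability at least $0.99$,
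$$|\zeta_Z|\le C,\qquad|\langle g',e_Z\rangle|\le C\rho,\qquad\langle g',Z\rangle\ge\tfrac12w(K_j')-C\rho .$$
On this event $Z^\perp\in C\mathcal P\cap t_0^\perp$ and $|Z^\perp|\le C\rho$. By (8), also $\langle g',Z^\perp\rangle\gtrsim2^j\sqrt{k_j}$ once $k_*$ is large. If $c_0$ is small enough, a non-negative multiple $t_1$ of $Z^\perp$ therefore satisfies

$$t_1\in\tfrac12\mathcal P\cap t_0^\perp,\qquad|t_1|\le\rho_0/2,\qquad\langle g',t_1\rangle=\sqrt2\,|\Delta|. \tag{17}$$

**Step 6: a spread-out measure on the class.** Let $\chi_l$, $l\ge0$, be uniform on $\mathcal X_{i(l)}$, independent of one another and of everything else. Set
$$V:=\sum_{l\ge0}16^{\,r_j-l-r_{i(l)}}\,(\chi_l-\bar x_{i(l)}).$$
This vector is centred and $|V|\le\frac{16}{15}\rho$. The coefficients attached to any one level sum to at most $16/15$, so $V/3\in\mathcal P$.

Two realisations of $V$ that first differ in $\chi_l$ are at distance at least $(\frac14-\frac1{15})16^{-l}\rho>16^{-l}\rho/6$. Thus any set of diameter at most $16^{-l}\rho/6$ has probability at most $e^{-\Lambda_{l+1}}$.

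Let $\Pi$ be a subspace of dimension at most three. Within $2\rho\mathbb B$, its $16^{-l}\rho/48$-neighbourhood is covered by $C16^{3l}$ such sets. As $\Lambda_{l+1}\ge(l+1)N$ and $N$ is large,

$$\mathbb P[\operatorname{dist}(V,\Pi)\le16^{-l}\rho/48]\le\tfrac18e^{-\Lambda_{l+1}/2}. \tag{18}$$

Apply (14) to $V/3$, and put $V':=(V/3)^\perp/18$. Note that $V-54V'\in\mathbb Re_{V/3}$. Consider the three conditions

$$|\zeta_{V/3}|\le8,\qquad|V'|\ge2\rho_0,\qquad|\langle g',V'\rangle|\le C|V'|. \tag{19}$$

The first fails with probability at most $1/4$. It ensures that $V'\in\frac12\mathcal P\cap t_0^\perp$ and $|V'|\le\rho$. The second fails with probability at most $1/8$, by (18) with $l=0$. For all $g'$ outside an event of probability $0.01$, the third fails with $V$-probability at most $1/8$.

Fix such a $g'$ for which (17) also holds. Condition $V$ on (19), an event of probability at least $1/2$. There is a unique $\lambda\in[\rho_0/(2\rho),1]$ for which
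$$\theta:=(t_1+\lambda V')/\rho_0$$
is a unit vector. Let $\mu$ be the law of $\theta$. On its support, $\theta\perp t_0$ and $t_0+\rho_0\theta\in\mathcal T_j$.

If $\theta'$ is a fixed unit vector and $1-|\langle\theta,\theta'\rangle|\le s$, then $\theta$ is within $\sqrt{2s}$ of $\mathbb R\theta'$. Hence $V$ is within $108\rho\sqrt{2s}$ of $\operatorname{span}(\theta',t_1,e_{V/3})$. So (18) gives

$$(\mu\otimes\mu)\big[1-|\langle\theta,\theta'\rangle|\le10^{-8}16^{-2l}\big]\le e^{-\Lambda_{l+1}/2}\qquad(l\ge0). \tag{20}$$

**Step 7: the collision.** By (16) and (17), for $\theta\in\operatorname{supp}\mu$,

$$X+G(t_0+\rho_0\theta)=z+\rho_0\big(\Sigma G'\theta+\phi(\theta)v\big), \tag{21}$$

where $\phi(\theta):=2^{-1/2}\langle g',\theta-t_1/\rho_0\rangle$. The function $\phi$ is continuous, and $|\phi|\le C$ on $\operatorname{supp}\mu$ by (19).

Take $u$ and $\Xi$ from the definition of a rich pair. Define
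$$\mathcal Z:=\{(\theta,\xi):\theta\in\operatorname{supp}\mu,\ \Sigma\xi+\phi(\theta)v\in\Xi\},\qquad u_\theta(\xi):=\kappa_\theta^{-1}u(\Sigma\xi+\phi(\theta)v),$$
where $\kappa_\theta$ normalises $u_\theta$ to a probability density.

This change of variables affects only the coordinate $x=\langle\xi,v\rangle$. The density of $\mathcal N(\phi,1/2)$ with respect to $\mathcal N(0,1)$ lies between $e^{-x^2-3\phi^2}$ and $\sqrt2e^{\phi^2}$. Apply the upper bound to the standardised sum and difference of a correlated Gaussian pair, and combine the lower bound with Jensen's inequality. This yields
$$\mathrm{St}_{u_\theta}(s)\lesssim\kappa_\theta^{-2}\,\mathrm{St}_u(s),\qquad\kappa_\theta\gtrsim\exp\Big(-\int x^2u\,d\gamma\Big).$$

For $\tilde u:=T_{1/\sqrt2}u$ we have $\int x^2u\,d\gamma\le2\int x^2\tilde u\,d\gamma$, and
$$\exp\Big(\tfrac18\int x^2\tilde u\,d\gamma\Big)\le\int e^{x^2/8}\,\tilde u\,d\gamma\lesssim\|\tilde u\|_2=\mathrm{St}_u(1/2)^{1/2}.$$
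Hence (13) gives $\kappa_\theta\gtrsim e^{-C\epsilon N}$. In the notation of Lemma 3,
$$M(\tau16^{-2l})\le Ce^{C\epsilon(N+\Lambda_l)}\qquad(l\ge0).$$

Apply Lemma 3 to $G'$ with $D:=\lfloor N/100\rfloor$. Since $\Lambda_0=0$, the first term of (4) is at most $C\epsilon+C/N$.

For the second term, split the integral according to the least $l\ge0$ with $s>10^{-8}16^{-2l}$. By (20), the set $\{s=0\}$ is null and the $l$-th region has mass at most $e^{-\Lambda_l/2}$. On that region, $M(s/2)\le M(\tau16^{-2l})$ and
$$(4e\tau/s)^{2D}\le e^{-2D}16^{4lD}\le e^{-2D+\Lambda_l/8}.$$
For small $\epsilon$, the second term is therefore at most $Ce^{-2D+C\epsilon N}\sum_le^{-\Lambda_l/4}$. Choosing $\epsilon$ small and then $k_*$ large makes each term of (4) at most $0.01$.

Whenever $(\theta,G'\theta)\in\mathcal Z$ for some $\theta$, (21) exhibits a point of $X+G\mathcal T_j$ in $E_{f(X)}$. Adding all exceptional probabilities,
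$$\mathbb P[f(X)\notin f(X+G\mathcal T_j)]\le0.04+0.01+0.01+0.01+0.02<1/3 .$$
This contradicts (3). Hence $\sum_jk_j\le C_*b$, and (6) with Step 1 gives $\mathcal B\lesssim b$. ∎

The ambient dimension entered only through Lemma 1. Suppose the embedding must also separate copies $y+L\mathcal C_i$ in which the singular values of $L$ lie in $[1-\varepsilon,1+\varepsilon]$. The lower bound then holds in each fixed dimension $n\ge Cd/\varepsilon^2$. Indeed, $G/\sqrt n$ is such a matrix with probability at least $0.99$, so the averaging in the first paragraph of the proof of Lemma 1 already gives (3).

### D. The Case of Two Disjoint $\ell_2$-Balls

The estimate of $w(\mathcal S_1)$ in Sec. II-B and the inclusion $\mathcal C^-\cap2\sigma\mathbb B\subset[0,2\sigma]\mathcal S_1$ give $1+w_1\simeq1+w_\cap$. With (2), Prop. 1 yields
$$1+w_\cap^2\ \lesssim\ b^*\ \lesssim\ (1+w_\cap^2)\log(2R/\sigma).$$
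The number of real measurements needed in [2] is thus, up to a constant, a lower bound on the number of bits of every non-adaptive embedding. Both ends of this range occur.

Let the classes be balls in $\mathbb R^d$ whose radii sum to $r$, so that $\mathcal C^-$ is a ball of radius $r$. Then $\mathcal C^-\cap2^j\sigma\mathbb B$ contains a ball of radius $\min(r,2^{j-2}\sigma)$ and lies in one of radius $\min(r,2^j\sigma)$. Hence $w_j\simeq\sqrt d\,\min(1,r/(2^j\sigma))$, and
$$b^*\simeq1+d\log\Big(1+\frac{r^2}{\sigma^2}\Big).$$
As the balls approach each other, the linear problem never needs more than $d$ measurements. Every digital embedding, by contrast, needs order $d\log(r/\sigma)$ bits.

For the other extreme, take an $\ell_1$-ball of radius $r$ in a coordinate hyperplane, and a point at height $\sigma$ above its centre. Assume $d\ge3$ and $1\le r/\sigma\le d^{1/4}$. The standard width estimates give $w_1\simeq(r/\sigma)\sqrt{\log d}$ and $w_j\lesssim2^{-j}w_1$. Here $b^*\simeq1+w_\cap^2\simeq(r/\sigma)^2\log d$, with no factor $\log(R/\sigma)$.

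## III. Conclusion

The bit cost of exact non-adaptive classification of two convex classes is determined, up to universal constants, by the local widths of their difference set. Quantised Gaussian projections attain it once each entry is given an appropriate dynamic range.

Three questions remain open: the sharp constant, the optimal dependence on a vanishing failure probability, and whether the converse persists for exactly isometric copies when $n$ is as small as $d$. We have also made no claim about the computational cost of classifying from (5).

## IV. Appendix

*Proof of Lemma 1.* Take a $b^*$-bit embedding of $\mathbb R^n$ as in Problem 2. Draw a copy with $U$ Haar distributed and $y$ uniform in a large cube. By Fubini's theorem, some realisation of the embedding separates this random copy with probability at least $1/2$. Restrict that realisation to the cube, extend it periodically, and dilate by $\sqrt n$ to obtain $f$. If the cube is large enough, boundary effects cost at most $0.05$. On the torus, the image of any fixed point of a class is uniform and independent of $U$. Therefore

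$$\mathbb P[f(X)\notin f(X+\sqrt n\,U\mathcal T^+)]\ge0.45 \tag{22}$$

for every compact $\mathcal T^+\subset\mathcal C_i-x$ with $x\in\mathcal C_{3-i}$.

Let $\mathcal T$ lie in the relative interior of such a convex $\mathcal T^+$. Write the affine hull of $\mathcal T^+$ as $t+\mathcal V$, with $\mathcal V$ a subspace and $t\perp\mathcal V$. Write $\mathcal T=t+K$ and $\mathcal T^+=t+K^+$. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $f$.

In the polar decomposition $G|_{\mathcal V}=\sqrt n\,U_{\mathcal V}L$, the factor $U_{\mathcal V}$ is Haar distributed and $L\to I$ in probability. Since $K$ is compact and interior to $K^+$ in $\mathcal V$, we have $GK\subset\sqrt n\,U_{\mathcal V}K^+$ with probability $1-o(1)$. It remains to replace the offset $\sqrt n\,Ut$ in (22) by $Gt$, which is independent of $U_{\mathcal V}$. We may assume $t\ne0$.

Condition on $U_{\mathcal V}$, and let $D_a:=\{y:a\notin f(y+\sqrt n\,U_{\mathcal V}K^+)\}$. For an offset of law $\nu$, the probability in question is
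$$\sum_a\int(1_{f^{-1}(a)}*\nu)\,1_{D_a}.$$
The Gaussian offset has Fourier transform $\hat\nu(\omega)=e^{-|t|^2|\omega|^2/2}$. The other law, $\nu'$, is uniform on the sphere of radius $\sqrt n|t|$ in $(U_{\mathcal V}\mathcal V)^\perp$. Its one-dimensional marginals converge in total variation to a Gaussian. Thus $\hat\nu'(\omega)=e^{-|t|^2|\omega_\perp|^2/2}+o(1)$ uniformly in $\omega$, where $\omega_\perp$ is the projection onto that subspace.

The ratio $|\omega_\perp|/|\omega|$ tends to $1$ in probability, with a law independent of $\omega\ne0$. Hence $\sup_\omega\mathbb E|\hat\nu(\omega)-\hat\nu'(\omega)|^2=o(1)$. By Parseval's identity and Cauchy–Schwarz, the replacement changes the probability by at most $2^{b^*}o(1)$. Taking $n$ large proves (3) for all the given sets. ∎

*Proof of Lemma 2.* Rescale so that $t=1$. Define
$$P:=\{(x_1,x_2)\in\mathcal C_1\times\mathcal C_2:|x_1-x_2|\le1\},\qquad\pi(x_1,x_2):=x_1-x_2,$$
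so that $\pi P=\mathcal C^-\cap\mathbb B$. Let $Z:=(P-P)\cap\mathbb B$ and $\omega:=1+w(Z)$.

By (F2), there is a linear map $\Gamma$ into $\mathbb R^m$, with $m\lesssim\omega^2$, whose kernel contains no unit vector of $P-P$. By convexity, every fibre $P_y:=P\cap\Gamma^{-1}(y)$ has diameter at most $1$. Each fibre therefore lies in a translate of $Z$.

Let $p_0\in P$ be random and independent of $g$, with $\Gamma p_0$ uniform on $\Gamma P$ in its affine hull. Let $\lambda\in(0,1/2]$, and let $p(g)\in P$ be measurable. Given $g$, the point
$$y:=\Gamma\big((1-\lambda)p_0+\lambda p(g)\big)$$
has density at most $(1-\lambda)^{-m}\le e^{2\lambda m}$ with respect to that uniform law. Hence (F1) and Jensen's inequality give, for any measurable family of non-empty sets $Z_y\subset L\mathbb B$,

$$\mathbb E\sup_{z\in Z_y}\langle g,z\rangle\le\sup_{y'}w(Z_{y'})+2L\sqrt{\lambda m}. \tag{23}$$

First take $\lambda=1/2$ and $Z_y:=\pi P_y$, and let $p(g)$ maximise $\langle g,\pi p\rangle$ over $P$. The left side of (23) is at least $w(\pi P)/2$. Since $w(\pi P_y)\le\sqrt2\,w(Z)$, we get $w(\pi P)\lesssim\omega$.

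Next let $p(g)-p'(g)$ maximise $\langle g,\cdot\rangle$ over $Z$, with $p(g),p'(g)\in P$. Take $Z_y:=(P_y-P)\cap\lambda\mathbb B$. At the random $y$ above, this set contains $\lambda(p(g)-p'(g))$. Also $Z_y\subset P'-P'$, where $P':=P\cap(p+2\mathbb B)$ for any $p\in P_y$. So (23) gives
$$\lambda(\omega-1)\le2\sup_{p\in P}w\big(P\cap(p+2\mathbb B)\big)+C\lambda^{3/2}\omega .$$
For a small universal $\lambda$, it follows that $\omega\lesssim1+w(P\cap(p+2\mathbb B))$ for some $p=(x_1,x_2)\in P$. Finally,
$$P\cap(p+2\mathbb B)\subset\big(\mathcal C_1\cap(x_2+3\mathbb B)\big)\times\big(\mathcal C_2\cap(x_1+3\mathbb B)\big),$$
and the width of a product is the sum of the widths. ∎

*Proof of Lemma 3.* Let $\mathsf E$ be the event in (4). For $\alpha\in(0,1)$, put
$$F(\alpha):=\int T_\alpha u_\theta(G\theta)\,d\mu(\theta).$$
We show that $F(1-\tau)$ is rarely small, whereas on $\mathsf E$ it is small in mean square.

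Let $h:=T_{\sqrt{1-\tau}}\,u_\theta$, so that $\int h\,d\gamma=1$ and $\int h^2d\gamma\le M(\tau)$. Hölder's inequality gives $\int h^\tau d\gamma\ge1/M(\tau)$. By (F3) with $p=\tau$ and $q=0$,
$$\int\log T_{1-\tau}u_\theta\,d\gamma\ge-\tau^{-1}\log M(\tau).$$
By Jensen's inequality, the same lower bound holds for $\mathbb E\log F(1-\tau)$. Moreover $\mathbb E\log_+F(1-\tau)\le\mathbb EF(1-\tau)=1$. Markov's inequality therefore bounds $\mathbb P[F(1-\tau)\le e^{-D}]$ by the first term of (4).

On $\mathsf E$, the compact set $\{(\theta,G\theta):\theta\in\operatorname{supp}\mu\}$ is at positive distance from $\mathcal Z$. So every $u_\theta$ vanishes on a ball about $G\theta$, with a radius independent of $\theta$. The Gaussian kernel of $T_\alpha$ then shows that $F$ and all its derivatives tend to $0$ as $\alpha\uparrow1$. By Taylor's formula, on $\mathsf E$,
$$F(1-\tau)=(-1)^D\int_{1-\tau}^1\frac{(\alpha-1+\tau)^{D-1}}{(D-1)!}\,F^{(D)}(\alpha)\,d\alpha .$$
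Minkowski's inequality now gives

$$\mathbb E\big[F(1-\tau)^2\,1_{\mathsf E}\big]\le\tau^{2D}\sup_{0<\alpha<1}\mathbb E\big(F^{(D)}(\alpha)/D!\big)^2. \tag{24}$$

Let $u_{\theta,q}$ be the Hermite component of $u_\theta$ of degree $q$. We have $T_\alpha u_{\theta,q}=\alpha^qu_{\theta,q}$ and
$$\mathbb E\big[u_{\theta,q}(G\theta)\,u_{\theta',q'}(G\theta')\big]=1_{q=q'}\langle\theta,\theta'\rangle^q\int u_{\theta,q}\,u_{\theta',q}\,d\gamma .$$
The supremum in (24) is thus at most
$$\iint\sum_q\binom qD^2(1-s)^q\,\|u_{\theta,q}\|_2\,\|u_{\theta',q}\|_2\,d\mu\,d\mu .$$

Now $\binom qD\le(4/s)^D(1+s/4)^q$ and $(1+s/4)^2(1-s)\le1-s/2$. By Cauchy–Schwarz, the sum over $q$ is at most $(4/s)^{2D}M(s/2)$. Markov's inequality then bounds $\mathbb P[\mathsf E,\ F(1-\tau)>e^{-D}]$ by the second term of (4). ∎

*Proof of Lemma 4.* Inside the intersection of the given set with $\{h>0\}$, choose a compact set $\Xi$ of $h\gamma$-measure at least $1/3$. Let $u\le3h$ be the normalised restriction of $h$ to $\Xi$.

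Fix $l$, write $\alpha:=\alpha_l$, and let $\psi\ge0$ belong to $L^2(\gamma)$. For $\xi\in\Xi$ and independent standard Gaussian vectors $g_1,g_2$, put
$$\xi':=\alpha\xi+\sqrt{1-\alpha^2}\,g_1,\qquad\xi'':=\alpha^3\xi'+\sqrt{1-\alpha^6}\,g_2 .$$
After standardisation, these vectors have squared correlation $\alpha^6(1-\alpha^2)/(1-\alpha^8)\le1/4$.

Let $\Psi:=\mathbb E[\psi^2(\xi'')\mid\xi']$. By (F3) with $p=1/2$ and $q=-1$, we have $(\mathbb E\Psi^{-1})^{-1}\ge(\mathbb E\psi(\xi''))^2$. By Cauchy–Schwarz,
$$\tfrac14\le\mathbb P[\xi'\in A_l]^2\le\mathbb E[1_{A_l}(\xi')\Psi]\;\mathbb E\Psi^{-1}.$$
Together these give $(T_{\alpha^4}\psi)^2\le4\,T_\alpha\big(1_{A_l}T_{\alpha^3}(\psi^2)\big)$ on $\Xi$. Using Jensen's inequality and the symmetry of $T_\alpha$,
$$\Big(\int\psi\,T_{\alpha^4}u\,d\gamma\Big)^2\le\int u\,(T_{\alpha^4}\psi)^2\,d\gamma\le12\int_{A_l}T_\alpha h\;T_{\alpha^3}(\psi^2)\,d\gamma\le12M_l\|\psi\|_2^2 .$$
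Hence $\mathrm{St}_u(1-\alpha^8)=\|T_{\alpha^4}u\|_2^2\le12M_l$. ∎

## References

[1] V. Cambareri, C. Xu, and L. Jacques, "The rare eclipse problem on tiles: quantised embeddings of disjoint convex sets," arXiv:1702.04664, 2017.

[2] A. S. Bandeira, D. G. Mixon, and B. Recht, "Compressive classification and the rare eclipse problem," arXiv:1404.3203, 2014.

[3] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*. Springer, 1988.

[4] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: phase transitions in convex programs with random data," *Information and Inference*, vol. 3, 2014.

[5] Y. Plan and R. Vershynin, "Dimension reduction by random hyperplane tessellations," *Discrete & Computational Geometry*, vol. 51, 2014.

[6] S. Oymak and B. Recht, "Near-optimal bounds for binary embeddings of arbitrary sets," arXiv:1512.04433, 2015.

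[7] S. Dirksen, S. Mendelson, and A. Stollenwerk, "Sharp estimates on random hyperplane tessellations," arXiv:2201.05204, 2022.

[8] S. Dirksen, M. Genzel, L. Jacques, and A. Stollenwerk, "The separation capacity of random neural networks," *Journal of Machine Learning Research*, vol. 23, 2022.

[9] N. Alon and B. Klartag, "Optimal compression of approximate inner products and dimension reduction," arXiv:1610.00239, 2016.

[10] P. Indyk and T. Wagner, "Optimal (Euclidean) metric compression," arXiv:2110.03152, 2021.

[11] A. Ingber, T. Courtade, and T. Weissman, "Compression for quadratic similarity queries," *IEEE Transactions on Information Theory*, vol. 61, 2015.

[12] M. Goswami, R. Pagh, F. Silvestri, and J. Sivertsen, "Distance sensitive Bloom filters without false negatives," in *Proc. SODA*, 2017.

[13] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Transactions on Information Theory*, vol. 58, 2012.

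[14] B. Klartag and O. Regev, "Quantum one-way communication is exponentially stronger than classical communication," arXiv:1009.3640, 2010.

[15] J. Neeman, "A multidimensional version of noise stability," *Electronic Communications in Probability*, vol. 19, 2014.

[16] C. Borell, "Positivity improving operators and hypercontractivity," *Mathematische Zeitschrift*, vol. 180, 1982.

[17] Y. Peres and W. Schlag, "Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions," *Duke Mathematical Journal*, vol. 102, 2000.

[18] M. Hochman and P. Shmerkin, "Local entropy averages and projections of fractal measures," *Annals of Mathematics*, vol. 175, 2012.

[19] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *Journal of Functional Analysis*, vol. 173, 2000.

[20] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
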